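# Exact Convergence Bounds for Monotone FISTA with Variable Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Zibetti, Helou, Regatte and Herman for monotone FISTA with variable acceleration (MFISTA-VA) assumes that certain ratios $\eta_k/L_k$, computed during the run, form a monotone sequence. We remove this assumption. For every sequence of positive ratios we prove an explicit bound that implies both bounds of the earlier theorem. The new bound cannot be lowered for any such sequence when the dimension, the step-size and the auxiliary points of the algorithm are unrestricted.

We also treat the version with no auxiliary points and a constant step-size $1/L$, where $L$ is at least the Lipschitz constant $\mathcal L>0$ of the gradient. Its worst-case error, over problems of all dimensions, has exact order $k^{-p}$ with $p=6(2L-\mathcal L)/(6L-\mathcal L)$. For $L=\mathcal L$ this is $k^{-6/5}$, so the quadratic rate can fail. Finally, we give a safeguard that needs no additional function, gradient or proximal evaluations and guarantees the quadratic rate for every constant $L>\mathcal L/2$.

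**Keywords:** proximal-gradient methods; MFISTA; variable acceleration; worst-case analysis; compressed sensing

## I. INTRODUCTION

Compressed sensing shortens magnetic resonance scans at the price of an iterative reconstruction [1]. The reconstruction is typically a minimizer $x^*$ of

$$\Psi(x)=f(x)+\phi(x),\tag{1}$$

where $f,\phi:\mathbb C^n\to\mathbb R$ are convex and $\nabla f$ is $\mathcal L$-Lipschitz. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\langle\cdot,\cdot\rangle$ for the real scalar product. We assume that $x^*$ exists. For iterates $x_k$ we put $d_k=\Psi(x_k)-\Psi(x^*)$ and $R=\|x_0-x^*\|$.

Beck and Teboulle proved $d_k\le 2\mathcal LR^2/(k+1)^2$ for FISTA [2] and for its monotone version MFISTA [3]. The constant was halved for smooth problems by Kim and Fessler [4]. For (1) it was halved by OptISTA [5], which is minimax optimal for a prescribed number of iterations; see also [6].

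Zibetti, Helou, Regatte and Herman [7] sought bounds that adapt to the run. Their MFISTA-VA takes a step of size $1/L_k$, measures the progress made by a number $\eta_k$, and uses $\eta_k$ in the momentum. With $s_k=\eta_k/L_k>0$, their main result [7, Theorem 5] reads

$$d_k\le\frac{2R^2}{\min\{s_1,s_k\}\,(k+1)^2}\qquad\text{if }s_1,s_2,\dots\text{ is monotone.}\tag{2}$$

The algorithm does not enforce this hypothesis, and its authors conjectured that similar results hold under weaker ones.

The closest later work is by Helou, Zibetti and Herman [8]. They admit larger values of $\eta_k$, but keep the hypothesis and enforce it by taking a running minimum of the ratios. Other analyses of non-monotone steps restrict the total variation of the metric [9], or couple the momentum to the step-size through backtracking [10], [11]. Florea [12] raises the guarantee during the run by solving auxiliary problems. We know of no result that covers MFISTA-VA itself with arbitrary ratios.

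Our contributions are the following.

- Theorem 2 bounds $d_k$ for **every** positive sequence of ratios, and Theorem 6 shows that the bound is exact for every such sequence. This gives a necessary and sufficient condition on the ratios for an $O(1/k^2)$ guarantee, and so settles the conjecture.
- Theorems 4 and 8 determine the worst-case order when $L_k=L\ge\mathcal L$ and no auxiliary point is used. For $L=\mathcal L$ it is $k^{-6/5}$.
- Theorem 5 covers a safeguarded method whose bound needs no monotonicity and can benefit from increasing ratios.

Section II recalls the algorithm and Section III describes the improvement. Section IV proves the upper bounds, and Section V gives the examples that match them. Sections VI and VII contain a discussion and a summary. One construction is deferred to the Appendix.

## II. REVIEW OF MFISTA-VA

Let

$$Q_L(z,y)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2\|z-y\|^2+\phi(z),\qquad P_L(y)=\arg\min_zQ_L(z,y).$$

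Algorithm 1 is the method of [7]. The *auxiliary point* $\bar x_k$ may be supplied by any procedure.

**Algorithm 1** MFISTA-VA

1. **set** $t_1=1$, $y_1=x_0$
2. **for** $k=1,2,\dots$ **do**
3. &emsp;**set** $z_k=P_{L_k}(y_k)$
4. &emsp;**set** $x_k\in\arg\min\{\Psi(x):x\in\{\bar x_k,z_k,x_{k-1}\}\}$
5. &emsp;**set** $\eta_k=1+2\,\dfrac{Q_{L_k}(z_k,y_k)-\Psi(x_k)}{L_k\|z_k-y_k\|^2}$
6. &emsp;**set** $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$
7. &emsp;**set** $y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})+\frac{t_k}{t_{k+1}}(z_k-x_k)+\frac{t_k}{t_{k+1}}(\eta_k-1)(z_k-y_k)$
8. **end for**

If $z_k=y_k$, then $x_k$ is a minimizer and the method stops, so we exclude this case. Define

$$g_k=L_k(y_k-z_k),\qquad w_0=x_0,\qquad w_k=t_{k+1}y_{k+1}-(t_{k+1}-1)x_k,\qquad b_k=\tfrac12\|w_k-x^*\|^2 .$$

Step 7 then takes the form

$$y_k=(1-1/t_k)x_{k-1}+w_{k-1}/t_k,\qquad w_k=w_{k-1}-t_ks_kg_k.\tag{3}$$

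With $B_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle$, Step 5 becomes

$$\eta_k=2+2\,\frac{\Psi(z_k)-\Psi(x_k)-B_f(z_k,y_k)}{L_k\|z_k-y_k\|^2}.\tag{4}$$

Hence $\eta_k\ge2-\mathcal L/L_k$ always, and $\eta_k\le2$ whenever $x_k=z_k$. In particular, $s_k>0$ if $L_k>\mathcal L/2$.

With $t_0=0$, we use the standard facts

$$t_k^2-t_k=t_{k-1}^2,\qquad (k+1)/2\le t_k\le k,\qquad t_k=k/2+O(\log k).$$

The last follows from $t_k-t_{k-1}=t_k/(t_k+t_{k-1})=1/2+O(1/k)$.

## III. THE PROPOSED IMPROVEMENT

The proof of (2) makes no use of the inequality $d_k\le d_{k-1}$, which Step 4 guarantees. This inequality limits the harm that one small ratio can do. To exploit it, we replace the ratios by an envelope that jumps up to a large ratio at once but moves down to a small one only at rate $1/t_k$. Writing $u_+=\max\{u,0\}$, set

$$c_1=s_1,\qquad c_k=s_k+(1-1/t_k)(c_{k-1}-s_k)_+ ,\tag{5}$$

$$\Pi_k=\prod_{i=2}^k\max\Big\{1,\frac{c_{i-1}}{c_i}\Big\}=\prod_{i=2}^k\Big[1-\frac1{t_i}\Big(1-\frac{s_i}{c_{i-1}}\Big)_+\Big]^{-1}.\tag{6}$$

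Both are updated with a few scalar operations per iteration. Our replacement for (2) is

$$d_k\le\frac{\Pi_kR^2}{2s_1t_k^2}.\tag{7}$$

The factor $\Pi_k$ grows if the ratios repeatedly jump up and then stay low. Algorithm 2 avoids this loss. It chooses $t_k$ from a forecast $\sigma_k$ of the next ratio and caps the ratio at that forecast. The equation for $t_k$ is the one used in backtracking methods such as [10], and the idea of capping is from [8]. Because $d_k\le d_{k-1}$, a forecast that proves too large does not require the step to be repeated.

**Algorithm 2** Safeguarded MFISTA-VA

1. **set** $w_0=x_0$, $A_0=0$, $t_1=1$
2. **for** $k=1,2,\dots$ **do**
3. &emsp;**if** $k\ge2$, choose $\sigma_k>0$ and let $t_k>1$ solve $\sigma_kt_k(t_k-1)=A_{k-1}$
4. &emsp;**set** $y_k=(1-1/t_k)x_{k-1}+w_{k-1}/t_k$
5. &emsp;compute $z_k,x_k,\eta_k$ by Steps 3–5 of Algorithm 1; **if** $k=1$, **set** $\sigma_1=s_1$
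6. &emsp;**set** $\hat s_k=\min\{s_k,\sigma_k\}$, $\;w_k=w_{k-1}-t_k\hat s_kg_k$, $\;A_k=A_{k-1}+t_k\hat s_k$
7. **end for**

## IV. CONVERGENCE ANALYSIS

We begin with the one-step estimates of [2] and [7], in the form that we need.

**Lemma 1.** *In both algorithms, for every $x$,*

$$\Psi(x)\ge\Psi(x_k)+\langle g_k,x-y_k\rangle+\tfrac{s_k}2\|g_k\|^2.\tag{8}$$

*If $t\ge1$, $0<s\le s_k$, $y_k=(1-1/t)x_{k-1}+w_{k-1}/t$ and $w_k=w_{k-1}-tsg_k$, then*

$$b_k+st^2d_k\le b_{k-1}+st(t-1)d_{k-1}.\tag{9}$$

*Proof:* The vector $g_k-\nabla f(y_k)$ is a subgradient of $\phi$ at $z_k$. Adding the subgradient inequalities for $f$ at $y_k$ and for $\phi$ at $z_k$ gives

$$\Psi(x)\ge Q_{L_k}(z_k,y_k)+\langle g_k,x-y_k\rangle+\|g_k\|^2/(2L_k).$$

By the definition of $\eta_k$, this is (8).

Next, $w_{k-1}-x^*=(t-1)(y_k-x_{k-1})+(y_k-x^*)$. Applying (8) at $x_{k-1}$ and at $x^*$, we get

$$\langle g_k,w_{k-1}-x^*\rangle\ge td_k-(t-1)d_{k-1}+\tfrac{ts}2\|g_k\|^2 .$$

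Substitution in $b_k=b_{k-1}-ts\langle g_k,w_{k-1}-x^*\rangle+\frac12t^2s^2\|g_k\|^2$ proves (9). ■

**Theorem 2.** *Run Algorithm 1 with any $L_i>0$ and any auxiliary points. If $s_1,\dots,s_k$ are positive, then (7) holds.*

*Proof:* Let $E_k=b_k/c_k+t_k^2d_k$. By (9), $E_1\le R^2/(2s_1)$.

For $k\ge2$ put $\tilde c=\max\{c_{k-1},s_k\}$. Then (5) says that $c_kt_k^2=s_kt_k^2+(\tilde c-s_k)t_{k-1}^2$. Take (9) with $t=t_k$ and $s=s_k$, and add $(\tilde c-s_k)t_{k-1}^2$ times the inequality $d_k\le d_{k-1}$. This gives

$$c_kE_k\le b_{k-1}+\tilde c\,t_{k-1}^2d_{k-1}\le\tilde c\,E_{k-1}.\tag{10}$$

If $s_k\ge c_{k-1}$, then $\tilde c=c_k\ge c_{k-1}$. Otherwise $\tilde c=c_{k-1}>c_k$. In both cases $\tilde c/c_k=\max\{1,c_{k-1}/c_k\}$. Therefore $t_k^2d_k\le E_k\le\Pi_kE_1$. ■

Only (9) and $d_k\le d_{k-1}$ were used. The theorem thus extends to any other rule for $\eta_k$ that preserves (9), such as the monotone method of [8] with $t_1=1$.

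**Corollary 3.** *Under the hypotheses of Theorem 2:*

*(a) $\Pi_k\le\prod_{i=2}^k\max\{1,s_{i-1}/s_i\}$. In particular, (7) implies (2).*

*(b) If the ratios are nonincreasing, then $d_k\le R^2/\big(2\sum_{i\le k}t_is_i\big)$.*

*(c) If all ratios lie in an interval $[s_-,\rho s_-]$, then $d_k\le R^2/\big(2s_1t_k^{2/\rho}\big)$.*

*(d) For an infinite positive sequence of ratios, $\Pi_k$ is bounded if and only if*

$$\sum_{k\ge2}\frac1k\Big(1-\frac{s_k}{c_{k-1}}\Big)_+<\infty.\tag{11}$$

*Proof:* (a) We have $\Pi_k=(s_1/c_k)\prod_{i=2}^k\max\{1,c_i/c_{i-1}\}$, and $c_i\ge s_i$ for all $i$. If $c_i>c_{i-1}$, then $c_i=s_i$, so $c_i/c_{i-1}\le s_i/s_{i-1}$. Hence

$$\Pi_k\le\frac{s_1}{s_k}\prod_{i=2}^k\max\Big\{1,\frac{s_i}{s_{i-1}}\Big\}=\prod_{i=2}^k\max\Big\{1,\frac{s_{i-1}}{s_i}\Big\}.$$

(b) Here $c_{i-1}\ge s_i$, so $t_i^2c_i=t_{i-1}^2c_{i-1}+t_is_i$ and $\Pi_k=s_1/c_k$.

(c) Since $c_{i-1}\le\rho s_-$, each bracket in (6) is at least

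$$1-(1-1/\rho)/t_i\ge(1-1/t_i)^{1-1/\rho}=(t_{i-1}/t_i)^{2-2/\rho}.$$

The product telescopes to give $\Pi_k\le t_k^{2-2/\rho}$.

(d) This follows from (6), because $t_i$ is comparable to $i$ and $1/t_i\le1/t_2<1$ for $i\ge2$. ■

As $\sum_{i\le k}t_i=t_k^2$, part (b) replaces the last ratio in (2) by a weighted mean. That mean is strictly larger unless the ratios are constant.

Without auxiliary points, a better exponent is available. The parametrized energy in the next proof resembles those used for Nesterov's method with weak damping [13].

**Theorem 4.** *Run Algorithm 1 with $L_k=L$ and $\bar x_k=z_k$. Suppose that $\eta_k\ge\underline\eta$ for all $k$, where $1\le\underline\eta\le2$. If $L\ge\mathcal L$, this holds with $\underline\eta=2-\mathcal L/L$. Then*

$$d_k\le\frac{4LR^2}{(k+1)^p},\qquad p=\frac{6\underline\eta}{4+\underline\eta}.\tag{12}$$

*Proof:* After dividing $\Psi$ by $L$ and translating, we may take $L=1$ and $x^*=0$. Let $\kappa=(2-\underline\eta)/(4+\underline\eta)\in[0,1/5]$, so that $p=(1+\kappa)\underline\eta=2-4\kappa$. Define

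$$G(w,x)=\|w+\kappa x\|^2+\kappa(1+\kappa)\|x\|^2,\qquad G_k=G(w_k,x_k).$$

We drop the index from $t_k,\eta_k,g_k,y_k$ and put $\Delta=d_{k-1}-d_k\ge0$. By (8),

$$\langle g,y-x_{k-1}\rangle\ge\tfrac\eta2\|g\|^2-\Delta,\qquad\langle g,y\rangle\ge\tfrac\eta2\|g\|^2+d_k.\tag{13}$$

For $k\ge2$ let $m_k=1+2\kappa/(t-1)$. We claim that

$$G_k\le m_kG_{k-1}+4m_kt_{k-1}^2\Delta-2pt\,d_k.\tag{14}$$

*Case $x_k=x_{k-1}$.* Here $\Delta=0$ and

$$w_{k-1}+\kappa x_{k-1}=(t-1-\kappa)(y-x_{k-1})+(1+\kappa)y,$$

where $t-1-\kappa>0$. By (13), the scalar product of this vector with $g$ is at least $t\eta\|g\|^2/2+(1+\kappa)d_k$. Hence $G_k\le G_{k-1}-2(1+\kappa)t\eta d_k$, which implies (14).

*Case $x_k=y-g$.* Here $1\le\eta\le2$ and $w_k+\kappa x_k=w_{k-1}+\kappa y-(t\eta+\kappa)g$. Also $w_{k-1}+\kappa y=(t-1)(y-x_{k-1})+(1+\kappa)y$. Expanding both squares in $G_k$ and using (13), we obtain

$$\begin{aligned}G_k\le{}&G(w_{k-1},y)+2(t\eta+\kappa)(t-1)\Delta-2(1+\kappa)(t\eta+2\kappa)d_k\\&-\kappa(\eta-1)(t\eta+1+2\kappa)\|g\|^2 .\end{aligned}\tag{15}$$

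The last term is nonpositive, and the coefficient of $d_k$ is at most $-2pt$. The coefficient of $\Delta$ is at most $4t(t-1+2\kappa)=4m_kt_{k-1}^2$.

It remains to bound $G(w_{k-1},y)$. For fixed $w$, along the flow $x'=w-x$,

$$\tfrac{d}{d\tau}G(w,x)=2\kappa\big(\|w\|^2+2\kappa\langle w,x\rangle-(1+2\kappa)\|x\|^2\big)\le2\kappa G(w,x).$$

With $w=w_{k-1}$, this flow carries $x_{k-1}$ to $y$ in time $\log(t/(t-1))$. Therefore

$$G(w_{k-1},y)\le\big(1+\tfrac1{t-1}\big)^{2\kappa}G_{k-1}\le m_kG_{k-1},$$

and (14) follows.

Since $4m_kt_{k-1}^2+2pt=4t^2$, inequality (14) is the same as

$$G_k+4t_k^2d_k\le m_k\big(G_{k-1}+4t_{k-1}^2d_{k-1}\big).$$

At $k=1$, (13) forces $\Delta>0$, so $x_1=z_1$ and (15) applies. It gives $0\le G_1\le(1+\kappa)(1+2\kappa)(R^2-2d_1)$, and hence $G_1+4d_1\le2R^2$. Finally,

$$\prod_{i=2}^km_i\le\prod_{j=1}^{k-1}\Big(1+\frac{4\kappa}j\Big)\le1.8\,k^{4\kappa}.$$

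Together with $4t_k^2\ge(k+1)^2$, this proves (12). ■

**Theorem 5.** *In Algorithm 2, suppose that $s_1,\dots,s_k$ are positive. For any forecasts,*

$$d_k\le\frac{R^2}{2A_k}\le2R^2\Big(\sum_{i=1}^k\frac{\min\{s_i,\sigma_i\}}{\sqrt{\sigma_i}}\Big)^{-2}.\tag{16}$$

*For $\sigma_i=A_{i-1}/t_{i-1}^2$ $(i\ge2)$, the $t_i$ are those of Algorithm 1, and*

$$A_k\ge\sum_{i\le k}t_i\min_{j\le i}s_j\ge\tfrac14(k+1)^2\min_{i\le k}s_i .$$

*Proof:* Take (9) with $t=t_k$ and $s=\hat s_k$, and add $(\sigma_k-\hat s_k)t_k(t_k-1)$ times $d_k\le d_{k-1}$. The result is $b_k+A_kd_k\le b_{k-1}+A_{k-1}d_{k-1}$, which gives the first inequality.

Since $A_k\le\sigma_kt_k^2$, we have

$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{t_k\hat s_k}{2\sqrt{A_k}}\ge\frac{\hat s_k}{2\sqrt{\sigma_k}},$$

which gives the second.

For the stated forecasts, $t_i(t_i-1)=t_{i-1}^2$ and $\sigma_{i+1}=(1-1/t_i)\sigma_i+\hat s_i/t_i$. By induction, both $\hat s_i$ and $\sigma_{i+1}$ are at least $\min_{j\le i}s_j$. ■

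For constant $L>\mathcal L/2$, these forecasts give an $O(1/k^2)$ bound, by (4). Another choice is $\sigma_i=s_{i-1}$. The sum in (16) is then at least

$$\sum_{i\le k}\sqrt{s_i}-\sum_{2\le i\le k}\big|\sqrt{s_i}-\sqrt{s_{i-1}}\big|,$$

so slowly increasing ratios improve the bound. They do not improve (2).

## V. WORST-CASE EXAMPLES

The examples are real, and they embed in $\mathbb C^n$ by letting the objective ignore imaginary parts. Realizing prescribed first-order data by a maximum of affine functions is standard [14]. Orthogonal anchor points also appear in the lower bounds of [15].

### A. Exactness for every sequence of ratios

**Theorem 6.** *Let $s_1,\dots,s_N>0$ and $0<\varepsilon<1$. There are a problem on $\mathbb R^N$ with $f=0$ and $\phi$ polyhedral, a constant $L_k=L$, a starting point and auxiliary points such that Algorithm 1 produces exactly these ratios and*

$$d_N\ge(1-\varepsilon)\frac{\Pi_NR^2}{2s_1t_N^2}>0 .$$

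*Proof:* We first choose the numbers $d_k$ and $b_k$. Let $\lambda_2,\dots,\lambda_N\in[0,1]$, and put $d_N=1$, $b_N=0$. For $k=N,\dots,2$ set

$$q_k=b_k+s_kt_kd_k,\qquad b_{k-1}=\lambda_kq_k,\qquad d_{k-1}=d_k+\frac{(1-\lambda_k)q_k}{s_kt_{k-1}^2}.$$

Put $b_0=b_1+s_1d_1$. Then (9), with $t=t_k$ and $s=s_k$, is an equality for every $k$.

Suppose that $\lambda_k=1$ when $s_k\le c_{k-1}$, and $\lambda_k=0$ otherwise. In the first case $d_{k-1}=d_k$ and $\tilde c=c_{k-1}$. In the second, $b_{k-1}=0$ and $\tilde c=s_k$. Either way both inequalities in (10) are equalities, so $t_N^2d_N=\Pi_Nb_0/s_1$.

By continuity, we can instead choose all $\lambda_k\in(0,1)$ with $t_N^2d_N\ge(1-\varepsilon)\Pi_Nb_0/s_1$. Now $d_1>\dots>d_N$ and $b_0,\dots,b_{N-1}>0$.

Let $e_1,\dots,e_N$ be an orthonormal basis. Put $w_k=\sqrt{2b_k}\,e_{k+1}$ for $0\le k<N$, and $w_N=0$. The vectors $g_k=(w_{k-1}-w_k)/(t_ks_k)$ form a basis. Set

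$$\phi(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_N,x\rangle\},\qquad x^*=0,\qquad x_0=w_0 .$$

For $1\le k<N$, define $\bar x_k$ by $\langle g_{k+1},\bar x_k\rangle=d_k$ and $\langle g_j,\bar x_k\rangle=-M$ for $j\ne k+1$, where $M>0$. Define $\bar x_N$ by $\langle g_j,\bar x_N\rangle=d_N$ for all $j$. Then $\phi(\bar x_k)=d_k$.

Let $y_k$ be given by (3) with $x_k=\bar x_k$. Orthogonality of the $w_k$ and equality in (9) yield

$$\langle g_k,y_k\rangle-\frac{s_k}2\|g_k\|^2=\frac{s_kt_{k-1}^2d_{k-1}+b_{k-1}-b_k}{s_kt_k^2}=d_k .$$

For large $M$, the piece $\langle g_k,\cdot\rangle$ is the only active one at $y_k$. For $k=1$ this holds because $\langle g_j,x_0\rangle=0$ when $j\ge2$.

For large $L$ we therefore have $z_k=y_k-g_k/L$ and

$$\phi(z_k)=d_k+(s_k/2-1/L)\|g_k\|^2>d_k.$$

Also $\phi(x_0)>d_1$. Thus Step 4 selects $\bar x_k$, and (4) gives $\eta_k=Ls_k$. By induction, the algorithm follows the prescribed sequence. ■

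It follows that (11) is necessary as well as sufficient for the ratios alone to guarantee the rate $O(1/k^2)$.

The exponent in Corollary 3(c) is also exact. Let $s_k=\rho s_-$ when $k$ is a perfect square, and $s_k=s_-$ otherwise. Then $c_k=\rho s_-(1-O(k^{-1/2}))$, and (6) gives $\log\Pi_k=(2-2/\rho)\log t_k+O(1)$.

### B. Constant step-size and no auxiliary points

Theorem 6 uses the freedom to choose $\bar x_k$. We now remove that freedom, so that the objective itself must generate the ratios.

Call $(x_k,w_k)$ the sequence *driven* by forces $h_k$ and ratios $s_k$ if $w_0=x_0$ and

$$x_k=(1-1/t_k)x_{k-1}+w_{k-1}/t_k-h_k,\qquad w_k=w_{k-1}-t_ks_kh_k.\tag{17}$$

The difference $u_k=w_k-x_k$ then satisfies

$$u_k=(t_{k-1}/t_k)^2u_{k-1}-(t_ks_k-1)h_k.\tag{18}$$

The following lemma, proved in the Appendix, supplies a slow trajectory with prescribed ratios.

**Lemma 7.** *Let $0<\theta\le1$ and $\underline\eta=2-\theta$, and let $p$ be as in (12). There is $\epsilon\in(0,1/4)$ with the following property. For every sufficiently large $K$, there are a finite convex function $\Phi$ on a real Hilbert space, with $\min\Phi=\Phi(0)=0$, and a driven sequence such that:*

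*(a) $s_k=2$ for $k\le K$, and $\underline\eta+\theta k^{-2\epsilon}\le s_k\le2$ for $k>K$;*

*(b) $h_k\in\partial\Phi(x_k)$ for $k\ge1$, the values $\Phi(x_0),\Phi(x_1),\dots$ decrease strictly, and $k^p\Phi(x_k)\to1$;*

*(c) $\sum_kk^{2+2\epsilon}\|h_k\|^2<\infty$.*

**Theorem 8.** *Let $0<\mathcal L\le L$ and $p=6(2L-\mathcal L)/(6L-\mathcal L)$. There is $c>0$, depending only on $\mathcal L/L$, with the following property. For every sufficiently large $N$, there is a problem (1) of real dimension at most $2N$, with $\mathcal L$-Lipschitz $\nabla f$, on which Algorithm 1 with $L_k=L$ and $\bar x_k=z_k$ satisfies*

$$d_N\ge cLR^2N^{-p}>0 .$$

*Proof:* By scaling, take $L=1$ and $\mathcal L=\theta$. Apply Lemma 7 with a large $K\ge6$, and let $N>K$. Restrict $\Phi$ to the span of $x_0,h_1,\dots,h_N$. We add one scalar coordinate for each $i$ with $K<i\le N$. Coordinate $i$ will meet a wall at iteration $i$, and the collision will set $\eta_i=s_i$.

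*One coordinate.* Let $m=\lfloor i/3\rfloor$. Consider the scalar sequence $\xi_k$, with $\xi_0=0$, driven by the ratios $s_k$ and the following forces:

- $-1$ for $k\le m$;
- $v_i:=u_{i-1}/t_i$ for $k=i$;
- $0$ for all other $k$.

Here $u_k$ and $w_k$ refer to this scalar sequence. By (18),

$$u_m=t_m^{-2}\sum_{k\le m}t_k^2(t_ks_k-1),\qquad u_{i-1}=u_m\,t_m^2/t_{i-1}^2\le u_m/2 .$$

Since $1\le s_k\le2$, it follows that $v_i\ge i/C$ for an absolute constant $C$.

Put $\alpha_i=\xi_m$ and $\omega_i=\xi_{i-1}$. The sequence $\xi_k$ increases up to $k=i-1$, and $0\le\alpha_i\le w_m\le2t_m^2\le i^2$. Since $w_k$ is constant for $m\le k<i$,

$$\omega_i-\alpha_i=u_m-u_{i-1}\ge u_{i-1}.$$

At iteration $i$ we get $\xi_i=\omega_i$ and $w_i=\omega_i-(s_i-1)u_{i-1}\in[\alpha_i,\omega_i]$. All later $\xi_k$ are convex combinations of these two numbers. Thus $\xi_k\in[\alpha_i,\omega_i]$ for all $k\ge m$.

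Multiply this sequence and its forces by a number $\gamma_i\ge0$, and define

$$f_i(\xi)=\tfrac\theta2(\xi-\gamma_i\omega_i)_+^2,\qquad\phi_i(\xi)=\gamma_i(\gamma_i\alpha_i-\xi)_++(1-\theta)\gamma_iv_i(\xi-\gamma_i\omega_i)_+ .$$

By (3) and (17), the extrapolated point at iteration $k$ is the new iterate plus the force. It exceeds $\gamma_i\omega_i$ only at $k=i$, where $f_i'$ equals $\theta\gamma_iv_i$. This gives three facts.

- At each iteration, the force minus $f_i'$ at the extrapolated point is a subgradient of $\phi_i$ at the new iterate.
- The contribution of this coordinate to $B_f$ is $\frac\theta2\gamma_i^2v_i^2$ at $k=i$, and zero otherwise.
- Along the sequence, $f_i+\phi_i$ is nonincreasing. Its minimum value $0$ is attained at $\gamma_i\alpha_i$.

*The combined problem.* Let $f=\sum_if_i$ and $\phi=\Phi+\sum_i\phi_i$, with each summand acting on its own variables. Then $\nabla f$ is $\theta$-Lipschitz. For $k=N,N-1,\dots,K+1$, define $\gamma_k\ge0$ by

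$$\gamma_k^2v_k^2=\frac{2-s_k}{s_k-\underline\eta}\Big(\|h_k\|^2+\sum_{3k\le i\le N}\gamma_i^2\Big).\tag{19}$$

We show by induction that Algorithm 1 follows the combined driven sequence. The subgradient relations show that $z_k$ is the next point of that sequence. The objective decreases strictly, so Step 4 selects $z_k$. For $k\le K$, (4) gives $\eta_k=2=s_k$. For $k>K$, (4) and (19) give

$$\eta_k=2-\frac{\theta\gamma_k^2v_k^2}{\gamma_k^2v_k^2+\|h_k\|^2+\sum_{3k\le i\le N}\gamma_i^2}=s_k .$$

Therefore $d_N\ge\Phi(x_N)\ge\frac12N^{-p}$ for large $N$.

*The initial distance.* Let $\Sigma=\sum_ii^4\gamma_i^2$. By Lemma 7(a), the fraction in (19) is at most $k^{2\epsilon}$. Hence

$$\Sigma\le C^2\sum_{k>K}k^{2+2\epsilon}\|h_k\|^2+C^2\,\Sigma\sum_{k>K}k^{-2+2\epsilon}.$$

We fix $K$ so large that the coefficient of $\Sigma$ on the right is at most $1/2$. By Lemma 7(c), $\Sigma$ is then bounded independently of $N$. For the minimizer $(0,(\gamma_i\alpha_i)_i)$ we have $R^2\le\|x_0\|^2+\Sigma$, where $x_0$ is the starting point from Lemma 7. This completes the proof. ■

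## VI. DISCUSSION

Table I compares the guarantees. Positive ratios are assumed throughout.

**Table I: Bounds on $d_k$**

| Setting | Bound | Matching example |
|---|---|---|
| MFISTA-VA, monotone ratios [7] | $2R^2/\big(\min\{s_1,s_k\}(k+1)^2\big)$ | — |
| MFISTA-VA, arbitrary ratios | $\Pi_kR^2/(2s_1t_k^2)$ | exact, Theorem 6 |
| MFISTA-VA, $L_k=L\ge\mathcal L$, $\bar x_k=z_k$ | $4LR^2/(k+1)^p$ | up to a constant, Theorem 8 |
| Algorithm 2 | $R^2/(2A_k)$ | — |

The conjecture of [7] is correct in that monotonicity can be weakened to (11). Some condition is nevertheless needed for the quadratic rate, even with step-size $1/\mathcal L$ and all $\eta_k\in[1,2]$.

Theorem 4 can also be applied after a run. For their knee data without auxiliary points, the authors of [7] report $\eta_k\ge1.426$. This gives $p>1.57$ over the iterations performed, whatever the order of the ratios.

Our results have three limitations.

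- The examples have dimension growing with $N$, so they do not describe the asymptotics on one fixed problem.
- The function $f$ in Theorem 8 is piecewise quadratic. We have not determined the exact exponent for a pure least-squares term, or for the extrapolated auxiliary points used in [7]. Theorem 2 applies to both.
- The bounds concern MFISTA-VA and its safeguarded form. They do not lower the minimax value for (1), which is attained in [5].

## VII. SUMMARY

We replaced the convergence theorem for MFISTA-VA by a bound that holds for every positive sequence of ratios and is exact for each of them. For a constant step-size at most $1/\mathcal L$ and no auxiliary points, we found the exact worst-case order, which is $k^{-6/5}$ at step-size $1/\mathcal L$. Capping each ratio at a suitable forecast guarantees the quadratic rate whenever the ratios are bounded away from zero.

## APPENDIX: PROOF OF LEMMA 7

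We construct a solution of $X''+3X'/\tau+SH=0$, a variant of the differential equation in [16], and then discretize it. The coefficient $S$ is usually close to $\underline\eta$. It equals $2$ on short intervals, during which almost all of the decrease of the objective occurs. The curve keeps turning into new directions, which makes convex interpolation possible. Spirals serve as worst cases for a different momentum method in [17].

Put

$$a=1-p/2\in(0,2/5],\qquad\delta=a/10,\qquad\epsilon=\delta/8,\qquad\beta=\beta(\tau)=\tau^{-2\epsilon}.$$

Note that $4p/(6-p)=\underline\eta$. In Steps 1–4, the constants $c>0$ and the implied constants do not depend on $K$.

**Step 1: the modulation.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. Let $\psi_\beta(\sigma)$ be the 1-periodic function that equals $\psi(\sigma/\beta)$ on $[-\frac12,\frac12]$. An overline denotes the mean over a period in $\sigma$. Define

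$$\mathsf S(\sigma,\tau)=2-\theta(1-\beta)(1-\psi_\beta(\sigma)),\qquad\mathsf B(\sigma,\tau)=(1+\tau^{-\epsilon})\frac{\psi_{\beta/2}(\sigma)}{\overline{\psi_{\beta/2}}}+\beta .$$

Then $\underline\eta+\theta\beta\le\mathsf S\le2$, and $\mathsf S=2$ on the support of $\psi_{\beta/2}$. Hence

$$\overline{\mathsf S}=\underline\eta+O(\beta),\qquad\overline{\mathsf B}=1+\tau^{-\epsilon}+\beta,\qquad\overline{\mathsf{SB}}=2(1+\tau^{-\epsilon})+O(\beta).$$

The derivatives $\partial_\sigma^i(\tau\partial_\tau)^j$ of $\mathsf S$ are $O(\beta^{-i})$, and those of $\mathsf B$ are $O(\beta^{-i-1})$.

Let $\mathsf U$ be the periodic solution of $\partial_\sigma^2\mathsf U=\overline{\mathsf S}-\mathsf S$ with mean zero. Its derivatives of this form are $O(1)$ for $i\le2$ and $O(\beta^{-1})$ for $i=3$. Write $S(\tau),B(\tau),U(\tau)$ for the values of these functions at $(\tau^{3\delta},\tau)$. Set

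$$D(\tau)=p\int_\tau^\infty u^{-p-1}B\,du,\qquad V(\tau)^2=2p\,\tau^{-6}\int_1^\tau u^{5-p}SB\,du .$$

For $\mathsf F\in\{\mathsf B,\mathsf{SB}\}$, the primitive $\mathsf F_1=\int_0^\sigma(\mathsf F-\overline{\mathsf F})$ is periodic, and both $\mathsf F_1$ and $\tau\partial_\tau\mathsf F_1$ are $O(\beta^{-1})$. Thus, along $\sigma=\tau^{3\delta}$ and for any fixed $m$,

$$\tau^m(\mathsf F-\overline{\mathsf F})=\frac{d}{d\tau}\Big[\frac{\tau^{m+1-3\delta}}{3\delta}\mathsf F_1\Big]+O(\tau^{m-2\delta}).$$

Integrating, we get

$$D=\tau^{-p}\Big(1+\frac{p\,\tau^{-\epsilon}}{p+\epsilon}+O(\beta)\Big),\qquad V^2=\underline\eta\,\tau^{-p}\Big(1+\frac{(6-p)\tau^{-\epsilon}}{6-p-\epsilon}+O(\beta)\Big).$$

With $D_0=\tau^{-p}(1+\tau^{-\epsilon})$, it follows for large $\tau$ that

$$D\le D_0-c\tau^{-p-\epsilon},\qquad V^2\ge\underline\eta D_0.\tag{20}$$

Direct differentiation gives

$$D'\le-p\tau^{-p-1}\beta,\qquad(V^2)'=O(\tau^{2a-3+\delta}),\qquad D'',\,(V^2)''=O(\tau^{2a-4+7\delta/2}).\tag{21}$$

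**Step 2: the curve.** For large $\tau$, define $r>0$ by

$$r^2=\tau^{2a-4\delta}+\frac2{9\delta^2}\tau^{2-6\delta}D_0U .$$

The second term is $O(\tau^{2a-6\delta})$. Differentiating, we find

$$\begin{gathered}(r^2/2)'=O(\tau^{2a-1-3\delta}),\qquad(r^2/2)''=D_0(\underline\eta-S)+O(\tau^{-p}\beta),\\(r^2/2)'''=O(\tau^{2a-3+4\delta}).\end{gathered}\tag{22}$$

Let $\nu=(V^2-r'^2)^{1/2}$, and let $\Theta$ be a primitive of $\nu/r$. From (21) and (22) we obtain, in this order,

$$\begin{gathered}r\sim\tau^{a-2\delta},\quad r'=O(\tau^{a-1-\delta}),\quad r''=\tau^{a-2+2\delta}(\underline\eta-S+o(1)),\quad r'''=O(\tau^{a-3+6\delta}),\\\nu\sim\underline\eta^{1/2}\tau^{a-1},\quad\nu'=O(\tau^{a-2+\delta}),\quad\nu''=O(\tau^{a-3+5\delta}),\\\Theta'\sim\underline\eta^{1/2}\tau^{2\delta-1},\quad\Theta''=O(\tau^{3\delta-2}).\end{gathered}$$

Choose a smooth $\chi\in L^2(\mathbb R)$, supported in an interval of length $\ell$, with $\|\chi\|=\|\chi'\|=1$. Put $\chi_\Theta=\chi(\cdot-\Theta)$, and let dots denote derivatives in $\Theta$. Then $\langle\chi_\Theta,\dot\chi_\Theta\rangle=0$ and $\langle\chi_\Theta,\ddot\chi_\Theta\rangle=-1$. Define

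$$X=r\chi_\Theta,\qquad H=-(X''+3X'/\tau)/S,\qquad\mathbf n=(S-\underline\eta)\chi_\Theta-\underline\eta\,\ddot\chi_\Theta .$$

We have $X'=r'\chi_\Theta+\nu\dot\chi_\Theta$, so $\|X\|=r$ and $\|X'\|=V$. Moreover,

$$X''=r''\chi_\Theta+(r'\Theta'+\nu')\dot\chi_\Theta+\nu\Theta'\ddot\chi_\Theta.$$

The estimates above therefore give

$$\begin{gathered}X''=-\tau^{a-2+2\delta}(\mathbf n+o(1)),\qquad H=\tau^{a-2+2\delta}(\mathbf n/S+o(1)),\\X''',\,H'=O(\tau^{a-3+6\delta}).\end{gathered}\tag{23}$$

We also have the identities

$$S\langle H,X'\rangle=-(V^2/2)'-3V^2/\tau,\qquad S\langle H,X\rangle=V^2-(r^2/2)''-3(r^2/2)'/\tau .$$

The definition of $V$, together with (20) and (22), turns these into

$$\langle H,X'\rangle=D',\qquad\langle H,X\rangle\ge D+c\tau^{-p-\epsilon}.\tag{24}$$

**Step 3: discretization.** Let $W=X+\tau X'/2$, so that $W'=-\tau SH/2$. Start (17) at index $K$ from $x_K=X(K)$ and $w_K=W(K)$. For $k>K$ use $h_k=H(k)$ and $s_k=S(k)$.

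By (23) and $t_k=k/2+O(\log k)$,

$$W(k)-W(k-1)=-t_ks_kh_k+O(k^{a-2+6\delta}).$$

These errors are summable because $a+6\delta<1$. Hence $w_k-W(k)=O(1)$. Similarly,

$$X(k)=(1-1/t_k)X(k-1)+W(k-1)/t_k-h_k+O(1/k).$$

Thus $e_k=x_k-X(k)$ satisfies $e_K=0$ and $e_k=(1-1/t_k)e_{k-1}+O(1)/t_k$. It follows that

$$x_k=X(k)+O(1),\qquad x_k-x_{k-1}=X'(k)+O(1/k).\tag{25}$$

Since $\|h_k\|=O(k^{-p-8\delta})$, (24) and (25) give

$$\langle h_k,x_k-x_{k-1}\rangle=D'(k)+O(k^{-p-1-8\delta}).$$

By (21), this is negative when $K$ is large. For $k\ge K$, define

$$F_k=-\sum_{i>k}\langle h_i,x_i-x_{i-1}\rangle=D(k)+O(k^{-p-8\delta}).$$

The estimate uses the bound on $D''$ in (21). The $F_k$ decrease strictly, and $F_k\sim k^{-p}$. By (24) and (25),

$$F_k-\langle h_k,x_k\rangle\le-ck^{-p-\epsilon}\qquad(k>K).\tag{26}$$

**Step 4: convex interpolation.** We claim that, for large $K$,

$$F_j\ge F_k+\langle h_k,x_j-x_k\rangle\qquad(j\ge K,\ k>K).\tag{27}$$

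For $\alpha,\alpha'\in[0,1]$, we have

$$\langle\alpha\chi_\Theta-\underline\eta\ddot\chi_\Theta,\ \alpha'\chi_\Theta-\underline\eta\ddot\chi_\Theta\rangle\ge\|\ddot\chi_\Theta\|^2\ge1.$$

By continuity and translation invariance, there is $\ell_0\in(0,\ell)$ such that $\langle\mathbf n(\tau),\mathbf n(u)\rangle\ge1/2$ whenever $|\Theta(\tau)-\Theta(u)|\le\ell_0$.

Let $\Lambda=|\Theta(j)-\Theta(k)|$. Since $\tau\Theta'\to\infty$, the condition $\Lambda\le\ell$ forces $j/k\to1$ uniformly as $K\to\infty$. There are three cases.

*Case $\Lambda\le\ell_0$.* For each integer $i>K$ between $j$ and $k$, (24) gives

$$\langle H(i)-H(k),X'(i)\rangle=\int_k^i\big(D''(u)-\langle H(k),X''(u)\rangle\big)\,du .$$

By (21) and (23), the integrand is at least $ck^{2a-4+4\delta}$. Replacing $X'(i)$ by $x_i-x_{i-1}$ changes the left side by $O(|i-k|\,k^{2a-4-4\delta})$, by (23) and (25). Therefore $\langle h_i-h_k,x_i-x_{i-1}\rangle$ has the sign of $i-k$. This quantity is the increment of $F_i-\langle h_k,x_i\rangle$ from $i-1$ to $i$. Summation proves (27).

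*Case $\ell_0\le\Lambda\le\ell$.* Here $F_j-F_k=o(k^{-p})$, while

$$\langle h_k,x_k-x_j\rangle=k^{-p}\Big(\frac{\langle\mathbf n(k),\chi_{\Theta(k)}-\chi_{\Theta(j)}\rangle}{S(k)}+o(1)\Big).$$

After integration by parts, the scalar product on the right equals

$$(S(k)-\underline\eta)\big(1-\langle\chi_0,\chi_\Lambda\rangle\big)+\underline\eta\big(1-\langle\dot\chi_0,\dot\chi_\Lambda\rangle\big).$$

The first term is nonnegative. The second has a positive minimum on $[\ell_0,\ell]$, because distinct translates of $\chi'$ are distinct unit vectors. This proves (27).

*Case $\Lambda>\ell$.* The supports of $H(k)$ and $X(j)$ are disjoint, so $\langle h_k,x_j\rangle=O(k^{-p-8\delta})$ by (25). By (26), the right side of (27) is negative, whereas $F_j>0$.

Now fix a large $K$ and define

$$\varphi(x)=\max\Big\{0,\ \sup_{k>K}\big(F_k+\langle h_k,x-x_k\rangle\big)\Big\}.$$

By (26), this is a finite convex function with $\varphi(0)=0$. By (27), $\varphi(x_k)=F_k$ and $h_k\in\partial\varphi(x_k)$ for $k>K$. Also $\varphi(x_K)=F_K$, since the piece with index $K+1$ takes this value at $x_K$.

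**Step 5: the first $K$ iterations.** If $x$ has compact support, then $\langle h_k,x\rangle=0$ for large $k$. By (26), the corresponding pieces of $\varphi$ are negative at $x$. Hence $\varphi$ has a compactly supported subgradient at $x$.

Set $s_k=2$ for $k\le K$. For $k=K,\dots,2$, choose such a subgradient $h_k$ at $x_k$, and solve (17) backward for $w_{k-1}$ and $x_{k-1}$. These are again compactly supported. Finally, put $h_1=x_1-w_1$ and $x_0=w_0=x_1+h_1$. Then (17) holds for all $k\ge1$. By (25) and the compact support of $h_1$, the numbers $\langle h_1,x_k\rangle$ are bounded.

It remains to make $h_1$ a subgradient and to make the early values decrease. Add a scalar coordinate $\zeta_k$, driven by the same ratios. Its force is $2\Gamma$ at $k=1$, $\Gamma$ for $2\le k\le K$, and $0$ afterward, where $\Gamma>0$. Choose $\zeta_0$ so that $\zeta_K=0$. By (17) and (18), $\zeta_k$ is nonincreasing, and $\zeta_{k-1}-\zeta_k\ge\Gamma$ for $k\le K$. Define

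$$\Phi(x,\zeta)=\max\big\{\varphi(x)+\Gamma\zeta_+,\ \ \varphi(x_1)+\langle h_1,x-x_1\rangle+\Gamma(2\zeta-\zeta_1)\big\}.$$

The two expressions agree at $(x_1,\zeta_1)$. At $(0,0)$, and at $(x_k,\zeta_k)$ for $k\ge2$, the second minus the first is at most $C-\Gamma^2$, with $C$ independent of $k$ and $\Gamma$. For large $\Gamma$, it follows that $\min\Phi=\Phi(0,0)=0$ and that each combined force is a subgradient of $\Phi$ at the corresponding iterate.

The values of $\Phi$ decrease strictly along the sequence:

- At $k=1$, this follows from the subgradient inequality, since the first step equals minus the nonzero force.
- For $2\le k\le K$, the term $\Gamma\zeta_+$ drops by at least $\Gamma^2$, which exceeds the change in $\varphi$ when $\Gamma$ is large.
- For $k\ge K$, the values are $F_k$.

This proves (b). Part (a) follows from the bounds on $\mathsf S$. For (c), note that $k^{2+2\epsilon}\|h_k\|^2=O(k^{-p+17\delta/4})$ and $p-17\delta/4\ge6/5-17/100>1$. ■
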